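# When Does Schatten-$p$ Regularization Make Optimal Transport Low Rank?

Claude

*Autonomous unpublished manuscript*

## Abstract

Schatten-$p$ penalties have been proposed as a way to obtain low-rank transport plans. We ask whether they keep the rank of the optimal plan bounded as the number of points grows, and show that this is guaranteed exactly when $p<1$. In that range, every local minimizer obeys an explicit rank bound that holds for all marginals and all bounded costs. For $p\ge1$ the rank can grow linearly, and the nuclear norm can force full rank even on a bounded interval. We also solve the nuclear norm problem in closed form for a class of densities on the line, near the regularization strength at which the product coupling stops being optimal. For a Pareto law and its reflection, the rank there jumps from one to two if the third moment is finite, and from one to infinity if it is not.

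## 1 Introduction

Optimal transport (OT) compares probability distributions by finding a cheapest coupling between them (Peyré and Cuturi, 2019). A coupling of two large datasets is costly to compute and hard to interpret, so one usually asks for additional structure. Low rank is attractive because storing and applying a plan of bounded rank has cost linear in the number of points (Forrow et al., 2019; Scetbon et al., 2021).

Rank constraints are nonconvex. Following the practice of compressed sensing (Recht et al., 2010), Maunu (2025) replaces them by a Schatten-$p$ penalty and calls the resulting program *Schatten OT*. That work proves that the nuclear norm, $p=1$, recovers a low-rank plan for certain well-separated clusters. Its experiments show a reduced effective rank on other data.

We ask what happens when no low-rank plan has been planted. *At a fixed regularization strength, is the rank of the optimal coupling bounded independently of the number of points?* There is good reason to expect this for the nuclear norm. The quadratic cost matrix in $\mathbb R^d$ has rank at most $d+2$, and for $d=1$ the cost depends on the coupling through a single correlation. We show that the nonnegativity constraint defeats this expectation.

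### 1.1 Contributions

We answer the question for every $0<p<\infty$.

- For $p<1$, every local minimizer has rank at most $1+\frac12(2\Delta/(\lambda p))^{1/(1-p)}$, where $\lambda$ is the regularization strength and $\Delta$ is the oscillation of the cost. The proof uses a truncation of the singular value decomposition that preserves nonnegativity and both marginals.
- For $p\ge1$, the rank can be linear in the number of points. For $p=1$ we construct arbitrarily large problems on a fixed interval for which every minimizer has full rank.
- For $p=1$, we find closed-form minimizers between densities on the line. They reveal a transition between rank two and infinite rank at the third moment. On the heavy-tailed side, the rank for i.i.d. samples diverges for a whole interval of $\lambda$.
- We show that the nuclear norm always yields a plan that is *approximately* low rank, with a polynomial error bound for bounded data.

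### 1.2 Related Work

The closest work is Maunu (2025), which supplies the program, its continuous version, and the tilted-cost optimality condition. Factored methods prescribe the rank in advance. Their approximation error is studied by Scetbon and Cuturi (2022), and their computation by Schmidt et al. (2026), among others. Carli et al. (2013) apply a nuclear norm to a different linear image of the plan in order to select cluster centers. The case $p=2$ is quadratically regularized OT (Blondel et al., 2018), for which there are sharp results on the support and the optimal value (González-Sanz and Nutz, 2024; Cardoso-Perelló et al., 2026). We know of no earlier bound, upper or lower, on the rank of Schatten OT couplings for general data.

Our result for $p<1$ follows the lower bound principle of Chen et al. (2010): a concave power penalty rules out small nonzero coordinates. Lu and Zhang (2014) extend it to singular values for smooth unconstrained losses. Their argument shrinks one singular value, which generally takes a coupling out of the feasible set. Lemma 1 below removes this obstacle. It is related in spirit to the rounding step of Altschuler et al. (2017) and to low-rank approximation of bistochastic kernels (Vales and Giannakis, 2025).

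For $p>1$ we use the uncertainty principle of Tao (2005). Our constructions for $p=1$ borrow Helmert contrasts and the time inversion symmetry of the Brownian covariance. The idea of splitting a triangular operator into rank-one pieces supported on rectangles comes from nest algebras (Erdos, 1968; Arveson, 1975).

### 1.3 Notation

The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. We identify a kernel $K(x,y)$ with its integral operator $L^2(\nu)\to L^2(\mu)$, and $k\otimes w$ is the kernel $k(x)w(y)$. An operator is *nonnegative* if it preserves nonnegative functions. The operator $Q$ subtracts the mean. We write $\|\cdot\|_{S_p}$ for the $\ell_p$ (quasi-)norm of the singular values, $\mathbb 1$ for an indicator, and $\mathrm{TV}(\pi,\pi')=\sup_E|\pi(E)-\pi'(E)|$.

### 1.4 Organization

Section 2 states the program and our two tools. Section 3 gives the results and discusses their scope. The longer proofs are in Appendix A.

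## 2 Background and Method

We fix the normalization of Schatten OT in Section 2.1. Section 2.2 gives the tool for upper bounds on the rank, and Section 2.3 gives the tool for the nuclear norm constructions.

### 2.1 Schatten-$p$ Regularized OT

A coupling $\pi$ defines a contraction $S_\pi:L^2(\nu)\to L^2(\mu)$ by $\langle k,S_\pi w\rangle=\int k(x)w(y)\,d\pi$. The rank of $\pi$ is the rank of $S_\pi$. For $\lambda>0$, we study

$$
\min_{\pi\in\Pi(\mu,\nu)}\ \int c\,d\pi+\lambda\|S_\pi\|_{S_p}^p. \tag{1}
$$

Unless stated otherwise, $c(x,y)=\|x-y\|^2$ and the marginals have finite second moments. When $S_\pi$ is Hilbert–Schmidt, its kernel is the density of $\pi$ relative to $\mu\otimes\nu$. We write its singular value decomposition as

$$
\rho=\sum_{k\ge1}\sigma_k\,u_k\otimes v_k,\qquad 1=\sigma_1\ge\sigma_2\ge\cdots,\qquad u_1=v_1=1.
$$

For uniform measures on $n$ points, $S_\pi$ has the singular values of $n\boldsymbol P$, where $\boldsymbol P$ is the coupling matrix. So (1) is the discrete program of Maunu (2025) with strength $n^p\lambda$. This is the scaling under which duplicating the data leaves the optimal value unchanged.

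### 2.2 Truncating a Coupling

Removing singular components from a density can create negative values. They can be repaired without increasing any remaining singular value.

**Lemma 1.** *Let $S_\pi$ be Hilbert–Schmidt. Let $0\le\tau_k\le\sigma_k$ for $k\ge2$, with $\tau=\sum_k\tau_k<\infty$. There is $\pi'\in\Pi(\mu,\nu)$ with $\mathrm{TV}(\pi,\pi')\le2\tau$ and*

$$
S_{\pi'}=1\otimes1+U\Big(\sum_{k\ge2}(\sigma_k-\tau_k)\,u_k\otimes v_k\Big)W,
$$

*where $U$ and $W$ are contractions of the mean-zero subspaces. In particular, $\pi$ is within $2\sum_{k>r}\sigma_k$ in total variation of a coupling of rank at most $r$.*

### 2.3 Certificates for the Nuclear Norm

Let $p=1$, let the marginals be on $\mathbb R$, and put $\ell=\lambda/2$. A *certificate* is a pair of operators $(G,N)$ such that $\|G\|\le1$, $N$ is nonnegative, and

$$
N=G-\ell^{-1}x\otimes y-u\otimes1-1\otimes v
$$

for some $u\in L^2(\mu)$ and $v\in L^2(\nu)$. The following is an operator form of the tilted-cost condition.

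**Proposition 2.** *Let $(G,N)$ be a certificate. Suppose some coupling with $\|S_\pi\|_{S_1}<\infty$ satisfies*

$$
\operatorname{tr}(G^*S_\pi)=\|S_\pi\|_{S_1},\qquad \operatorname{tr}(N^*S_\pi)=0. \tag{2}
$$

*Then the minimizers of (1) are exactly the couplings with these properties. Each of them has $Gv_k=u_k$ whenever $\sigma_k>0$.*

*Proof.* Up to a constant, the objective is $\lambda$ times

$$
\big(\|S_\pi\|_{S_1}-\operatorname{tr}(G^*S_\pi)\big)+\operatorname{tr}(N^*S_\pi).
$$

The first term is $\sum_k\sigma_k(1-\langle u_k,Gv_k\rangle)\ge0$. The second is the limit of $\sum_E\langle N\mathbb 1_E,S_\pi\mathbb 1_E\rangle/\nu(E)\ge0$ along a refining sequence of finite partitions that generates the Borel sets. ∎

## 3 Theory

Section 3.1 gives the bounds that hold for all marginals. Section 3.2 shows that no rank bound holds in the convex range. Section 3.3 solves the nuclear norm problem for a class of densities, and Section 3.4 discusses the results.

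### 3.1 General Structural Theorems

**Theorem 3.** *Let $0<p<1$, let $\mu,\nu$ be arbitrary, and let $c$ be any bounded measurable cost, with $\Delta=\sup c-\inf c>0$. Let $\pi$ be a local minimizer of (1) in total variation, with finite objective. Then every nonzero $\sigma_k$ with $k\ge2$ is at least $(\lambda p/(2\Delta))^{1/(1-p)}$, and*

$$
\operatorname{rank}\pi\le1+\frac12\Big(\frac{2\Delta}{\lambda p}\Big)^{1/(1-p)}.
$$

*Proof.* Apply Lemma 1 with a single nonzero $\tau_k=\varepsilon$. The cost rises by at most $2\varepsilon\Delta$, and the penalty falls by at least $\lambda(\sigma_k^p-(\sigma_k-\varepsilon)^p)$. Letting $\varepsilon\to0$ gives $\lambda p\sigma_k^{p-1}\le2\Delta$. Comparing $\pi$ with $(1-\varepsilon)\pi+\varepsilon\,\mu\otimes\nu$ in the same way gives $\lambda p\sum_{k\ge2}\sigma_k^p\le\Delta$. Together these inequalities bound the number of nonzero terms. ∎

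At $p=1$ an approximate statement survives. Let $e_r(\mu)=\inf_{z_1,\dots,z_r}\int\min_j\|x-z_j\|^2d\mu$ be the $r$-means cost, and let $\Sigma_\nu$ be the covariance matrix of $\nu$.

**Proposition 4.** *For $p=1$, every minimizer of (1) satisfies*

$$
\sum_{k>r}\sigma_k\le\frac{4\|\Sigma_\nu\|\,e_r(\mu)}{\lambda^2}\qquad(r\ge1).
$$

In the unit ball of $\mathbb R^d$, the usual covering bound gives $e_r(\mu)\le9r^{-2/d}$. By Lemma 1, every minimizer for marginals in that ball is within $72\lambda^{-2}r^{-2/d}$ in total variation of a coupling of rank at most $r$.

### 3.2 Discrete Rank Theorems

For $p>1$, regular polygons already rule out a rank bound.

**Proposition 5.** *Let $1<p<\infty$ and $\lambda<1/p$. Let $\mu=\nu$ be uniform on the $n$th roots of unity, where $n$ is an odd prime. Then the minimizer of (1) has rank at least $n/2$.*

The nuclear norm is more delicate, since it does set singular values exactly to zero. It can nevertheless fail to remove a single one.

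**Theorem 6.** *Let $p=1$, $\lambda=2$, and $n\ge3$.*

1. *There are measures $\mu,\nu$ on $[-15,15]$, each with $n+1$ atoms, for which every minimizer of (1) has full rank $n+1$.*
2. *There are uniform measures on $100(n-1)$ distinct points of $[-15,15]$ for which every minimizer has rank at least $n+1$.*

*Both conclusions persist under sufficiently small changes of $\lambda$ and of the points.*

The idea is to make the optimal coupling triangular. The certificate $G$ is orthogonal, so it excludes no direction from the range of the plan, while $N$ forces a triangle of zeros.

After rescaling the points, these results answer our question. In the unit ball of $\mathbb R^d$ with $d\ge2$, a rank bound depending only on $(\lambda,p,d)$ exists for every $\lambda>0$ if and only if $p<1$.

### 3.3 A Rank Transition at the Third Moment

The instances in Theorem 6 are designed. We now show that the same mechanism operates for familiar distributions. Throughout this section, $p=1$.

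**Assumption 7.** *The measures $\mu$ and $\nu$ are the laws of $X$ and $-\check X$. Each of $X$ and $\check X$ has finite variance and takes values in an open half-line that is bounded below. On that half-line it has a continuous positive density.*

Let $f$ and $F$ be the density and distribution function of $X$, and define

$$
m(z)=\mathbb E[X\mid X<z],\qquad \xi(z)=z-m(z),\qquad H(z)=\mathbb E(z-X)_+=F(z)\xi(z),
$$

$$
V(z)=\int_{x<z}(x-m(z))^2\,d\mu,\qquad \kappa=\frac{F\,\xi^4f}{V^{3/2}}.
$$

A check accent denotes the same quantities for $\check X$. Put $\lambda_c=2\sqrt{\operatorname{Var}X\operatorname{Var}\check X}$. For $\lambda>\lambda_c$, the certificate $G=1\otimes1+\ell^{-1}Qx\otimes Qy$, $N=0$ shows that $\mu\otimes\nu$ is the unique minimizer.

For $\lambda<\lambda_c$, let $t_-=\ell^2/\operatorname{Var}\check X$ and $t_+=\operatorname{Var}X$. Since $V'=\xi^2f>0$, the equations

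$$
V(x_t)=t,\qquad \check V(-y_t)=\ell^2/t
$$

define increasing functions $x_t,y_t$ on $[t_-,t_+]$, with $x_{t_+}=\infty$ and $y_{t_-}=-\infty$. Set

$$
g_t=(x-m(x_t))\mathbb 1_{x<x_t},\qquad h_t=\frac t\ell\,\big(y+\check m(-y_t)\big)\mathbb 1_{y>y_t},
$$

$$
A(t)=\frac1{t^{3/2}\kappa(x_t)},\qquad B(t)=\frac1{t^{3/2}\check\kappa(-y_t)},\qquad \theta=\frac B{A+B},
$$

$$
\alpha_t=1+\int_{t_-}^tB(s)g_s\,ds-\int_t^{t_+}A(s)g_s\,ds. \tag{3}
$$

Define $\beta_t$ by (3) with $h_s$ in place of $g_s$.

**Theorem 8.** *Let Assumption 7 hold. In each case below, the conclusion holds for all $\lambda$ in some interval $(\lambda_0,\lambda_c)$ with $\lambda_0<\lambda_c$.*

1. *Suppose $z^\gamma f(z)$ and $z^\gamma\check f(z)$ are eventually nonincreasing for some $\gamma>4$. Then the minimizer of (1) is unique and has rank two.*
2. *Suppose they are eventually nondecreasing for some $\gamma<4$, or more generally that $\kappa$ and $\check\kappa$ are eventually strictly increasing. Then every minimizer has infinite rank and gives no mass to*
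$$
Z=\{(x,y):V(x)\check V(-y)>\ell^2\}.
$$
*One minimizer has density*
$$
\rho^\star(x,y)=\int\alpha_t(x)\beta_t(y)\,d\vartheta(t), \tag{4}
$$
*where $\vartheta$ is the probability measure on $[t_-,t_+]$ whose distribution function on $(t_-,t_+)$ is $\theta$.*

The key to part 2 is that $(g_t)$ and $(h_t)$ both have the Gram matrix $\min(s,t)$ of Brownian motion. For $(h_t)$ this is time inversion. The certificate is the isometry that sends $h_t$ to $g_t$.

**Corollary 9.** *Let $X$ and $\check X$ have the Pareto density $az^{-a-1}$ on $(1,\infty)$, with $a>2$. For all $\lambda<\lambda_c$ close enough to $\lambda_c$, every minimizer has rank two if $a>3$ and infinite rank if $a\le3$. In the second case, if $\mu_n\to\mu$ and $\nu_n\to\nu$ in $W_2$, then the ranks of any minimizers for $(\mu_n,\nu_n)$ tend to infinity. This applies almost surely to empirical measures of i.i.d. samples.*

### 3.4 Discussion

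These results are consistent with the recovery theorem and the experiments of Maunu (2025). For uniform weights, the effective rank of the coupling reported there equals $\|S_\pi\|_{S_1}$. When $p=1$, comparison with the product coupling bounds it by $1+\Delta/\lambda$. Theorem 6 shows that the exact rank can be arbitrarily larger.

We do not claim that the exponents in Theorem 3 and Proposition 4 are optimal. Theorem 3 concerns ordinary rank rather than nonnegative rank. The perturbations allowed in Theorem 6 depend on $n$, and Corollary 9 gives no rate of divergence. Theorem 8 treats oppositely skewed marginals near $\lambda_c$. We do not know the rank for small $\lambda$, even for uniform or Gaussian marginals on the line.

## 4 Conclusion

The Schatten exponents that guarantee a transport plan of bounded rank are exactly the nonconvex ones. For these, a local minimum already suffices. The nuclear norm guarantees approximate low rank, but its exact rank can be full on bounded data and infinite on heavy-tailed data. When an exactly low-rank plan is needed, one can take $p<1$, or solve the convex program and then apply Lemma 1.

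## A Supplementary Proofs

### A.1 Proof of Lemma 1

Put $a(x)=\frac12\sum_k\tau_ku_k(x)^2$, $b(y)=\frac12\sum_k\tau_kv_k(y)^2$, and $z=1+\tau/2$. Both $1+a$ and $1+b$ have integral $z$. Define

$$
K=\sum_{k\ge2}(\sigma_k-\tau_k)\,u_k\otimes v_k,\qquad R=1+\frac K{(1+a)(1+b)}.
$$

Since $\sum_k\tau_ku_k(x)v_k(y)\le a(x)+b(y)$, we have $(1+a)(1+b)R\ge\rho\ge0$.

Let $R_1(x)=\int Rb\,d\nu$, $R_2(y)=\int Ra\,d\mu$, and $R_{12}=\iint Rab$. All three are nonnegative. Because $K$ has zero marginals, $\int R(1+b)\,d\nu=\int R(1+a)\,d\mu=z$. Hence

$$
\int R\,d\nu=z-R_1,\qquad \int R\,d\mu=z-R_2,\qquad \iint R=2z-z^2+R_{12}.
$$

It follows that

$$
\rho':=1+z^{-2}QRQ=z^{-2}(R+R_1+R_2+R_{12})
$$

is nonnegative and is the density of a coupling. It has the required form, with $U=z^{-1}Q(1+a)^{-1}Q$ and $W=z^{-1}Q(1+b)^{-1}Q$.

Finally, $\tilde\rho=z^{-2}(1+a)(1+b)R$ is a probability density. It dominates $z^{-2}\rho$, so $\mathrm{TV}(\rho,\tilde\rho)\le1-z^{-2}\le\tau$. Both $\tilde\rho$ and $\rho'$ dominate $z^{-2}R$, which has mass at least $2/z-1$. Thus $\mathrm{TV}(\tilde\rho,\rho')\le2-2/z\le\tau$. ∎

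### A.2 Proof of Proposition 4

Let $E$ be conditional expectation onto a partition of the source space into at most $r$ cells. Put $R=I-E$ and $D=\sum_k\sigma_k\|Ru_k\|^2$. Since $\sum_k\|Eu_k\|^2\le r$, we have $D\ge\sum_{k>r}\sigma_k$. Since $\sigma_k\le1$, we also have $D\ge\|RS_\pi\|_{S_2}^2$.

For $0<\varepsilon<1$, the operator $(I-\varepsilon R)S_\pi$ belongs to a coupling. Its nuclear norm is at most

$$
\sum_k\sigma_k\|(I-\varepsilon R)u_k\|\le\|S_\pi\|_{S_1}-(\varepsilon-\varepsilon^2/2)D.
$$

Summing over coordinates $i$, its transport cost exceeds that of $\pi$ by

$$
2\varepsilon\sum_i\langle Rx_i,RS_\pi Qy_i\rangle\le2\varepsilon\|Rx\|\sqrt{\|\Sigma_\nu\|D}.
$$

Optimality and $\varepsilon\to0$ give $D\le4\|\Sigma_\nu\|\|Rx\|^2/\lambda^2$. The infimum of $\|Rx\|^2$ over partitions is $e_r(\mu)$. ∎

### A.3 Proof of Proposition 5

The penalty is strictly convex, so the minimizer is unique and invariant under the symmetries of the polygon. Its density is therefore $f(i-j)$ for an even function $f\ge0$ on $\mathbb Z_n$. The eigenvalues of $S_\pi$ are $\hat f(k)=n^{-1}\sum_jf(j)e^{-2\pi\mathrm ijk/n}\in[-1,1]$. The function $f$ minimizes

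$$
2-\hat f(1)-\hat f(-1)+\lambda\sum_k|\hat f(k)|^p
$$

subject to $f\ge0$ and $\hat f(0)=1$. The KKT conditions give a function $N\ge0$ with $Nf=0$ and

$$
\hat N(k)=\lambda p\operatorname{sgn}(\hat f(k))|\hat f(k)|^{p-1}-\mathbb 1_{k=\pm1}\qquad(k\ne0).
$$

Since $\lambda p<1$, we have $N\neq0$. If $r=|\operatorname{supp}\hat f|$ is the rank, then $|\operatorname{supp}\hat N|\le r+2$.

Tao (2005, Theorem 1.1) proves that $|\operatorname{supp}g|+|\operatorname{supp}\hat g|\ge n+1$ for every nonzero $g$ on $\mathbb Z_n$ when $n$ is prime. The supports of $f$ and $N$ are disjoint, so $(n+1-r)+(n-1-r)\le n$. ∎

### A.4 Proof of Theorem 6

**Step 1: The measures.** Here $\ell=1$. Let $\delta=1/(n-1)$ and take the weights

$$
a_0=0.5,\qquad a_1=0.49,\qquad a_2=\dots=a_n=\delta/100,
$$

with partial sums $F_i=a_0+\dots+a_i$. Set $t_0=0$ and $t_i=e^{\delta(i-1)-1/2}$ for $1\le i\le n$, so that $t_it_{n+1-i}=1$. With $\eta_{n+1}=0$, define for $1\le i\le n$

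$$
\eta_i=\Big(\frac{a_i}{F_{i-1}F_i(t_i-t_{i-1})}\Big)^{1/2},\qquad A_i=\eta_i-\eta_{i+1},\qquad B_i=\frac{A_{n+1-i}}{t_i}.
$$

We have $\sqrt{t_1}\,\eta_1=\sqrt{98/99}$. For $2\le i\le n$,

$$
\sqrt{t_i}\,\eta_i=\frac K{\sqrt{F_{i-1}F_i}}\in[0.1,0.115],\qquad K^2=\frac{\delta}{100(1-e^{-\delta})}.
$$

Put $\tilde A_i=\sqrt{t_i}A_i$. Then $\tilde A_1\ge0.87$ and $0<\tilde A_n\le0.115$. For $2\le i\le n-1$,

$$
\frac{\tilde A_i}K=\frac1{2\sqrt{F_i}}\int_{F_{i-1}}^{F_{i+1}}s^{-3/2}\,ds+\frac{1-e^{-\delta/2}}{\sqrt{F_iF_{i+1}}}.
$$

These numbers are positive and strictly decreasing. Since $F_1=0.99$, they satisfy $\tilde A_{n-1}\ge0.98\,\tilde A_2$. Consequently $B_i/A_i=\tilde A_{n+1-i}/\tilde A_i$ is strictly increasing for $1\le i\le n$. Put $\theta_i=B_i/(A_i+B_i)$, $\theta_0=0$, and $\theta_{n+1}=1$. Then $d_k=\theta_{k+1}-\theta_k>0$ for $0\le k\le n$.

Let $x_0=0$ and $x_i-x_{i-1}=(\eta_i^{-1}-\eta_{i-1}^{-1})/F_{i-1}$, with $\eta_0^{-1}=0$. Set $\mu=\sum_ia_i\delta_{x_i}$, so that $\int(x_i-x)_+\,d\mu=\eta_i^{-1}$. We have $1.55<x_1<1.58$ and $x_n\le2/\eta_n<26$. Thus the mean $\bar x$ is less than $1.1$, and $x_n=\eta_n^{-1}+\bar x<14$.

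Let $\nu$ be the reflection of $\mu$, with atoms $y_j=-x_{n-j}$, and write $(Jk)(y)=k(-y)$.

**Step 2: The certificate.** Let $m_i$ be the conditional mean of $\mu$ on $\{x\le x_i\}$. Put $g_i=(x-m_i)\mathbb 1_{x\le x_i}$ and $\iota_i=\mathbb 1_{x\le x_i}/F_i$. Then

$$
\eta_i(g_i-g_{i-1})=\iota_i-\iota_{i-1}. \tag{5}
$$

Indeed, both sides have mean zero, are constant below $x_i$, equal $1/F_i$ at $x_i$, and vanish above it. These increments are orthogonal, and the right side has squared norm $a_i/(F_{i-1}F_i)$. Hence $\langle g_i,g_j\rangle=\min(t_i,t_j)$ and $\langle g_i,x\rangle=t_i$.

The functions $h_j=-t_jJg_{n+1-j}$, $1\le j\le n$, have the same Gram matrix, and $\langle h_j,y\rangle=1$. So $G1=1$ and $Gh_j=g_j$ define an orthogonal map. With $M=G-x\otimes y$, we obtain

$$
\langle g_k,MJg_l\rangle=(t_kt_l-1)_+=\big(e^{\delta(k+l-n-1)}-1\big)_+\qquad(0\le k,l\le n).
$$

Taking second differences, $\langle g_k-g_{k-1},MJ(g_l-g_{l-1})\rangle$ is zero for $k+l\le n+1$ and positive otherwise.

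Let $e_i=\mathbb 1_{x=x_i}/a_i$ and define

$$
N(x_i,y_j)=\langle e_i-e_0,\,MJ(e_{n-j}-e_0)\rangle.
$$

This differs from the kernel of $M$ by a function of $x$ plus a function of $y$. We have $e_0=\iota_0$ and $e_i=\iota_{i-1}+(F_i/a_i)(\iota_i-\iota_{i-1})$. By (5), $e_i-e_0$ is a combination of $g_k-g_{k-1}$, $1\le k\le i$, with positive coefficients. Therefore $N(x_i,y_j)$ is zero for $i\le j+1$ and positive for $i\ge j+2$. So $(G,N)$ is a certificate.

**Step 3: A triangular minimizer.** For $0\le k\le n$, put

$$
\alpha_k=1+\sum_{j\le k}B_jg_j-\sum_{j>k}A_jg_j,\qquad \beta_k=G^*\alpha_k=J\alpha_{n-k},\qquad S^\star=\sum_kd_k\,\alpha_k\otimes\beta_k.
$$

Each $\alpha_k$ and $\beta_k$ has mean one. Since $B_j(1-\theta_j)=A_j\theta_j$, we have $\sum_kd_k\alpha_k=1$ and $\sum_kd_k\beta_k=1$. Thus $S^\star$ has the correct marginals.

Summation by parts in (5) gives $1-\sum_{j>k}A_jg_j=\iota_k-\eta_{k+1}g_k$. This function vanishes above $x_k$ and is at least $(1-\eta_{k+1}\eta_k^{-1})/F_k>0$ elsewhere. For $i\ge1$ we have $g_j(x_i)\ge0$, because $m_j\le\bar x<x_1$. So $\alpha_k$ vanishes above $x_k$, is positive at $x_k$, and is nonnegative at $x_1,\dots,x_n$. For $k<n$, we also have

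$$
\alpha_k(x_0)\ge1-\bar x\sum_{j<n}B_j\ge1-1.1\,\eta_2/t_1>0.
$$

By reflection, the only values that can be negative are $\alpha_n(x_0)$ and $\beta_0(y_n)$. They affect only the entry $(x_0,y_n)$ of $S^\star$. Since $\mu(\{x_0\})=\nu(\{y_n\})=1/2$, the marginal constraints make the mass of this entry equal to the mass of $\{x\ne x_0,\ y\ne y_n\}$, which is nonnegative.

Thus $S^\star$ is an upper triangular coupling with positive diagonal, and it has full rank. Since $G\beta_k=\alpha_k$,

$$
\|S^\star\|_{S_1}\le\sum_kd_k\|\alpha_k\|^2=\operatorname{tr}(G^*S^\star).
$$

So (2) holds and $S^\star$ is a minimizer.

**Step 4: Selecting this minimizer.** Let $S$ be any minimizer. By Proposition 2, $G^*S$ is symmetric, so $S=\sum_{k,l}D_{kl}\,\alpha_k\otimes\beta_l$ with $D$ symmetric. Also, $S(x_i,y_j)=0$ for $i\ge j+2$.

The matrices $(\alpha_k(x_i))_{i,k}$ and $(\beta_l(y_j))_{l,j}$ are upper triangular with positive diagonals. Hence $D_{kl}=0$ for $k\ge l+2$, and $D_{k,k-1}\ge0$. By symmetry $D$ is tridiagonal, and $S1=1$ forces its row sums to be $d_k$. It follows that

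$$
S=S^\star-\sum_{k=1}^nD_{k,k-1}\,(\alpha_k-\alpha_{k-1})\otimes(\beta_k-\beta_{k-1}).
$$

Pairing with $G$ gives $\|S\|_{S_1}=\|S^\star\|_{S_1}-\sum_kD_{k,k-1}\|\alpha_k-\alpha_{k-1}\|^2$. So $S^\star$ is the unique minimizer of largest nuclear norm.

Let $S_{\lambda'}$ be any minimizer at a strength $\lambda'<2$. Adding the optimality inequalities at $\lambda'$ and at $2$ gives $\|S_{\lambda'}\|_{S_1}\ge\|S^\star\|_{S_1}$. Every limit point as $\lambda'\uparrow2$ is a minimizer at strength $2$, so it equals $S^\star$. Thus all minimizers have full rank when $\lambda'$ is close enough to $2$. Dilating the points by $\sqrt{2/\lambda'}$ restores the strength $2$ and proves part 1.

**Step 5: Perturbations and uniform weights.** For fixed weights, the couplings form a compact set and the objective is continuous in the data. Limits of minimizers of rank at most $n$ are again minimizers of rank at most $n$. Hence the property that every minimizer has rank at least $n+1$ is open.

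Now split each atom into copies of mass $\delta/100$. Lifting a coupling uniformly to the copies preserves its objective. Merging the copies preserves the cost and increases neither the nuclear norm nor the rank. Every minimizer of the split problem therefore merges to a minimizer of the original problem, and has rank at least $n+1$. A small perturbation makes the copies distinct. ∎

### A.5 Proof of Theorem 8, Part 1

**Step 1: Two clipping levels.** Put

$$
\chi(L)=\operatorname{Cov}(X,\min(X,L)),\qquad \varepsilon(L)=\frac{H(L)\,\mathbb E(X-L)_+}{\chi(L)}.
$$

The function $\chi$ increases continuously and strictly from $0$ to $\operatorname{Var}X$. The function $\varepsilon$ is positive and continuous, and it tends to $0$ at infinity because the variance is finite.

Along the curve $\chi(L)\check\chi(\check L)=\ell^2$, we have $L\to\infty$ at one end and $\check L\to\infty$ at the other, while the remaining coordinate has a finite limit. So some point of the curve has $\varepsilon(L)=\check\varepsilon(\check L)$. Fix such a point, and write $H,\chi,\check H,\check\chi$ for the values there. As $\lambda\uparrow\lambda_c$, both $L$ and $\check L$ tend to infinity, and $H/L$ and $\check H/\check L$ tend to one.

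Let

$$
r=(x-L)_+,\qquad \check r=(-y-\check L)_+,\qquad \phi=Q(x-r),\qquad \psi=Q(y+\check r).
$$

Then $\phi=H$ on $\{r>0\}$ and $\psi=-\check H$ on $\{\check r>0\}$. Moreover, $-C\le\phi\le H$ and $-\check H\le\psi\le C$, with $C$ independent of $\lambda$. For $\lambda$ near $\lambda_c$, it follows that

$$
\rho^\star=1+\frac{\phi\otimes\psi}{H\check H}
$$

is the density of a coupling. It vanishes on the corner $\{r>0,\ \check r>0\}$.

**Step 2: A multiplier on the corner.** Put $\zeta=\check\chi r/(\ell\check H)$ and $\check\zeta=\chi\check r/(\ell H)$. The measures $\zeta\,d\mu$ and $\check\zeta\,d\nu$ have equal mass because $\varepsilon(L)=\check\varepsilon(\check L)$. Join them by the measure $\mathcal N$ that pairs the $s$-quantile of $r$ with the $(1-s)$-quantile of $\check r$. Define $\langle k,Nw\rangle=\int k(x)w(y)\,d\mathcal N$. By Cauchy–Schwarz,

$$
\|N\|^2\le\operatorname*{ess\,sup}_{\mathcal N}\ \zeta\check\zeta=\operatorname*{ess\,sup}_{\mathcal N}\ \frac{r\check r}{H\check H}.
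$$

Let $q_\gamma$ be the quantile function of the density proportional to $z(1+z)^{-\gamma}$ on $(0,\infty)$. Under the normalized measure $\zeta\,d\mu$, the variable $r/L$ has density proportional to $zf(L(1+z))$. For large $L$ this is a nonincreasing multiple of $z(1+z)^{-\gamma}$, so its quantiles are at most $q_\gamma$. The same holds for $\check r/\check L$. Therefore

$$
\|N\|^2\le\frac{L\check L}{H\check H}\,\sup_{0<s<1}q_\gamma(s)q_\gamma(1-s).
$$

For $\gamma=4$ the reference law is invariant under $z\mapsto1/z$, so $q_4(s)q_4(1-s)=1$. For $\gamma>4$ we have $q_\gamma<q_4$ on $(0,1)$, and $q_\gamma(s)q_\gamma(1-s)\asymp s^{1/2-1/(\gamma-2)}\to0$ as $s\to0$. The supremum is thus less than one, and $\|N\|<1$ for $\lambda$ near $\lambda_c$.

**Step 3: The certificate.** Let $G_0=Q(N+\ell^{-1}x\otimes y)Q$ and $G=1\otimes1+G_0$. From $N\psi=-\check H\zeta$ and $N^*\phi=H\check\zeta$, we get

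$$
G_0\psi=(\check\chi/\ell)\,\phi,\qquad G_0^*\phi=(\chi/\ell)\,\psi.
$$

Since $\chi\check\chi=\ell^2$, the normalized functions $\phi,\psi$ form a singular pair of $G_0$ with singular value one. The operator $G_0$ is a rank-one perturbation of $QNQ$, so its norm on some hyperplane is at most $\|N\|$. By the min–max principle, its norm on $\psi^\perp$ is at most $\|N\|<1$.

Thus $(G,N)$ is a certificate and $\rho^\star$ satisfies (2). The map $G$ is isometric only on $\operatorname{span}(1,\psi)$, so every minimizer has density $1+b\,\phi\otimes\psi$ for some scalar $b$. The second condition in (2) forces $b=1/(H\check H)$. ∎

### A.6 Proof of Theorem 8, Part 2

**Step 1: Monotonicity.** Suppose $z^\gamma f(z)$ is eventually nondecreasing, with $\gamma<4$. Then $z^3f(z)\le C\int_z^{2z}x^2\,d\mu\to0$. Since $m'=\xi f/F$, the logarithmic derivative of $\xi^4z^{-\gamma}V^{-3/2}$ is

$$
\frac4\xi-\frac{4f}F-\frac\gamma z-\frac{3\xi^2f}{2V}=\frac{4-\gamma+o(1)}z.
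$$

So $\kappa$ is eventually strictly increasing, and it suffices to work under the more general hypothesis. As $\lambda\uparrow\lambda_c$, we have $x_{t_-}\to\infty$ and $y_{t_+}\to-\infty$. For $\lambda$ near $\lambda_c$, the ratio $B/A=\kappa(x_t)/\check\kappa(-y_t)$ is therefore strictly increasing on $(t_-,t_+)$, and so is $\theta$.

**Step 2: Formula (4) defines a coupling.** Consider the probability densities

$$
\phi_t=\frac{(x_t-x)_+}{H(x_t)},\qquad \psi_t=\frac{(y-y_t)_+}{\check H(-y_t)}.
$$

They extend continuously in $L^2$ by $\phi_{t_+}=1$ and $\psi_{t_-}=1$. Differentiating with $H'=F$ and $V'=\xi^2f$ gives

$$
\phi_t=1-\int_t^{t_+}A(s)g_s\,ds,\qquad \psi_t=1+\int_{t_-}^tB(s)h_s\,ds, \tag{6}
$$

and

$$
A=-\frac d{dt}\frac1{H(x_t)}=-\frac{d^2}{dt^2}m(x_t),\qquad
B=\frac\ell t\,\frac d{dt}\frac1{\check H(-y_t)}=-\frac{d^2}{dt^2}\Big(\frac t\ell\,\check m(-y_t)\Big). \tag{7}
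$$

In particular, $\int_{t_-}^{t_+}(A+B)$ is finite and tends to $0$ as $\lambda\uparrow\lambda_c$. By (6),

$$
\alpha_t=\phi_t+\int_{t_-}^tB(s)g_s\,ds,\qquad \beta_t=\psi_t-\int_t^{t_+}A(s)h_s\,ds.
$$

So $\alpha_t$ vanishes above $x_t$, and $\beta_t$ vanishes below $y_t$.

If $x\ge\mathbb EX$, then every $g_s(x)\ge0$, and hence $\alpha_t(x)\ge0$. If $x<\mathbb EX$, then $|g_s(x)|$ is bounded independently of $s$ and $\lambda$, because $X$ is bounded below. In that case (3) gives $\alpha_t(x)>0$ for $\lambda$ near $\lambda_c$. Similarly, $h_s(y)\le0$ for $y\le-\mathbb E\check X$, and $h_s(y)$ is uniformly bounded otherwise. So $\beta_t\ge0$.

Each $\alpha_t$ and $\beta_t$ has mean one. By Fubini's theorem,

$$
\int\alpha_t\,d\vartheta=1+\int_{t_-}^{t_+}\big(B(1-\theta)-A\theta\big)(s)\,g_s\,ds=1,
$$

and likewise $\int\beta_t\,d\vartheta=1$. Thus $\rho^\star$ is the density of a coupling.

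**Step 3: The isometry.** The functions $g_t,h_t$ have mean zero, and their definitions give

$$
\langle g_s,g_t\rangle=\langle h_s,h_t\rangle=\min(s,t),\qquad \langle g_s,x\rangle=s,\qquad \langle h_t,y\rangle=\ell.
$$

Let $G$ be the partial isometry with $G1=1$ and $Gh_t=g_t$ that vanishes on the orthogonal complement of these vectors. For $M=G-\ell^{-1}x\otimes y$,

$$
\langle g_s,Mh_t\rangle=-(s-t)_+. \tag{8}
$$

Define $N$ by

$$
\langle k,Nw\rangle=\langle k^\circ,Mw^\circ\rangle,\qquad k^\circ=k-\langle k,1\rangle\phi_{t_-},\qquad w^\circ=w-\langle w,1\rangle\psi_{t_+}.
$$

Then $M-N$ has the form $u\otimes1+1\otimes v$. We claim that for every $t\in[t_-,t_+]$,

$$
\langle k,Nw\rangle=0\quad\text{if $k$ vanishes above $x_t$ and $w$ vanishes below $y_t$.} \tag{9}
$$

The functions $k^\circ,w^\circ$ have mean zero and the same vanishing properties. Put $b=\langle w^\circ,y\rangle/\ell$. Then $\langle k^\circ,g_s\rangle=\langle k^\circ,x\rangle$ for $s\ge t$, and $\langle w^\circ,h_s\rangle=bs$ for $s\le t$.

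The second identity shows that $G(w^\circ-bh_t)$ is orthogonal to $1$ and to $g_s$ for $s\le t$. It therefore lies in the closed span of the increments $g_s-g_t$ with $s\ge t$. By the first identity, these increments are orthogonal to $k^\circ$. Hence $\langle k^\circ,Gw^\circ\rangle=b\langle k^\circ,x\rangle$, which is (9).

**Step 4: Nonnegativity of $N$.** Let $k\in C_c^2(x_{t_-},\infty)$ and $w\in C_c^2(-\infty,y_{t_+})$ be nonnegative. Define

$$
\hat k(s)=\frac{F(x_s)k(x_s)+\int_{x>x_s}k\,d\mu}{H(x_s)},\qquad
\hat w(t)=\frac{\check F(-y_t)w(y_t)+\int_{y<y_t}w\,d\nu}{\check H(-y_t)}.
$$

Taylor's formula reads $k=\int k''(z)H(z)\phi_{V(z)}\,dz$. Integration by parts gives $\int_z^\infty k''H=-k'(z)H(z)+k(z)F(z)+\int_{x>z}k\,d\mu$. With (6), these yield

$$
k^\circ=\int_{t_-}^{t_+}A(s)\Big(\int_{x_s}^\infty k''H\Big)g_s\,ds=-\int_{t_-}^{t_+}\hat k'(s)\,g_s\,ds.
$$

The reflected computation, with time variable $\ell^2/t$, gives $w^\circ=-\ell\int_{t_-}^{t_+}\hat w'(t)\,h_t\,dt/t$.

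Now use (8) and integrate by parts in each variable. There are no boundary terms, since $\hat k$ vanishes near $t_+$ and $\hat w$ vanishes near $t_-$. We find

$$
\langle k,Nw\rangle=\ell\int_{t_-}^{t_+}\frac{\hat k(t)\hat w(t)}t\,dt+\ell\iint_{t<s}\frac{\hat k(s)\hat w(t)}{t^2}\,ds\,dt.
$$

Under the changes of variable $x=x_s$ and $y=y_t$, we have $\hat k\,ds\ge\xi(x)k\,d\mu$ and $\ell^2t^{-2}\hat w\,dt\ge\check\xi(-y)w\,d\nu$. The region $t<s$ becomes $Z$. There $\xi\ge x_{t_-}-\mathbb EX>0$, and $\check\xi$ has a similar lower bound. So for some $c_0>0$,

$$
\langle k,Nw\rangle\ge c_0\iint_Zk(x)w(y)\,d\mu\,d\nu.
$$

By (9), the parts of $k$ below $x_{t_-}$ and of $w$ above $y_{t_+}$ contribute nothing to either side. By density, the inequality holds for all nonnegative $k,w$ in $L^2$. Thus $N-c_0\mathbb 1_Z$ is nonnegative, and $(G,N)$ is a certificate.

We have $G\beta_t=\alpha_t$ and $\|\beta_t\|=\|\alpha_t\|$, so

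$$
\|\rho^\star\|_{S_1}\le\int\|\alpha_t\|^2\,d\vartheta=\operatorname{tr}(G^*\rho^\star)<\infty.
$$

Also $\langle\alpha_t,N\beta_t\rangle=0$ by (9). Hence $\rho^\star$ satisfies (2) and is a minimizer. For any minimizer $\pi$, the partition argument of Proposition 2 gives $c_0\pi(Z)\le\operatorname{tr}(N^*S_\pi)=0$.

**Step 5: No minimizer has finite rank.** Suppose a minimizer has rank $r<\infty$. Write its density as $\Phi(x)\cdot\Psi(y)$, where $\Phi=(\sqrt{\sigma_j}u_j)_{j\le r}$ and $\Psi=(\sqrt{\sigma_j}v_j)_{j\le r}$.

Let $E_t\subset\mathbb R^r$ be the smallest subspace containing $\Phi(x)$ for almost every $x>x_t$. These subspaces are nested, so they equal a fixed subspace $E$ on some interval $[t_1,t_2]$ with $t_-<t_1<t_2<t_+$. Let $e$ be the projection of the first coordinate vector onto $E$, and put $k=\Phi\cdot e$ and $w=\Psi\cdot e$.

Since the first coordinate of $\Phi$ is $1$, we have $k=1$ above $x_{t_1}$. Since the density vanishes on $Z$, we have $\Psi(y)\perp E$, and hence $w=0$, for almost every $y<y_{t_2}$. Proposition 2 gives $Gw=k$. So $k$ and $w$ have a common mean $\omega$, and $\langle k,g_t\rangle=\langle w,h_t\rangle$ for all $t$. On $[t_1,t_2]$ this identity reads

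$$
(1-\omega)\,m(x_t)-\langle1-k,x\rangle=\frac t\ell\big(\langle w,y\rangle+\omega\,\check m(-y_t)\big).
$$

Differentiating twice and using (7) gives $(1-\omega)A=\omega B$. Then $\theta=1-\omega$ on $(t_1,t_2)$, which contradicts Step 1. ∎

### A.7 Proof of Corollary 9

For $a\ne3$, apply Theorem 8 with $\gamma=a+1$. For $a=3$, put $s=1/z$. Direct integration gives

$$
F=1-s^3,\qquad H=\frac{(1-s)^2(2+s)}{2s},\qquad V=\frac{3(1-s)^3}{4(1+s+s^2)}.
$$

So $\kappa$ is a constant multiple of $(1-s)^{1/2}(2+s)^4(1+s+s^2)^{-3/2}$, and

$$
\frac{d}{ds}\log\kappa=-\frac{3s(4-2s+s^2)}{2(1-s)(2+s)(1+s+s^2)}<0.
$$

Thus $\kappa$ is strictly increasing in $z$, and part 2 of Theorem 8 applies.

For the last claim, suppose minimizers $\pi_n$ have rank at most $r$ along a subsequence. By tightness we may assume that $\pi_n\to\pi\in\Pi(\mu,\nu)$ weakly. For bounded continuous functions $k_i,w_j$, every determinant $\det(\int k_iw_j\,d\pi_n)_{i,j\le r+1}$ vanishes. Passing to the limit shows that $\pi$ has rank at most $r$.

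The norm $\|S_\pi\|_{S_1}$ is the supremum of $\sum_j\int k_jw_j\,d\pi$ over finite orthonormal families of bounded continuous functions. The Gram matrices of such families under $\mu_n$ and $\nu_n$ tend to the identity. Hence $\|S_\pi\|_{S_1}\le\liminf_n\|S_{\pi_n}\|_{S_1}$. The transport cost is also lower semicontinuous.

In the other direction, compose $\rho^\star$ on each side with the operators of $W_2$-optimal couplings between $\mu_n$ and $\mu$ and between $\nu$ and $\nu_n$. This gives couplings of $(\mu_n,\nu_n)$ whose nuclear norms are at most $\|\rho^\star\|_{S_1}$ and whose costs converge to that of $\rho^\star$. Therefore $\pi$ is a minimizer of finite rank, contradicting Theorem 8. ∎
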